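# Distilling Stabilizers: When Smooth Feedback Can Be Made Polynomial or Piecewise Analytic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an analytic plant that is locally asymptotically stabilized by a $C^\infty$ feedback must also be stabilizable by a polynomial or piecewise analytic feedback. If the closed loop has a Hölder input-to-state gain, a Taylor polynomial of the feedback stabilizes. If its linearization has one critical eigenvalue, such a gain can always be arranged. This yields a semialgebraic stabilizer, and a polynomial one for single-input plants. With two critical eigenvalues the answer is negative. We give a polynomial, control-affine plant with four states and one input that has a smooth stabilizer but no subanalytic one, continuous or not. In particular, no feedforward network with standard activations stabilizes it. Neither does any analytic dynamic controller, or any sample-and-hold controller with a positive dwell time.

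## 1 Introduction

Stabilization theory produces feedback laws that are continuous or smooth [Artstein 1983; Sontag 1989]. Synthesis methods search much smaller classes, such as polynomials or neural networks. Uniform approximation connects the two only up to a residual error: trajectories of the approximating feedback come near the equilibrium, but need not converge to it. When the closed-loop linearization is Hurwitz, matching the Jacobian of the feedback removes this error. The critical cases leave a basic question.

> *If an analytic plant has a smooth stabilizing feedback, must it have a polynomial one, or at least a piecewise analytic one?*

The gaps between discontinuous, continuous and differentiable feedback have been studied since the 1980s. We know of no earlier answer at this upper end of the regularity scale.

Our starting point is Taylor Series Imitation Learning (TaSIL) [Pfrommer et al. 2022]. Its authors regard the difference between two policies as a disturbance to the expert's closed loop. If a disturbance of size $\delta$ moves the state by $O(\delta^{1/r})$, and the policies agree to order $p$ with $p+1>r$, then the Taylor remainder is absorbed and the trajectories stay close. They use this to bound imitation error along demonstrations. Applied at an equilibrium, the same argument reduces our question to one about gains. A positive answer follows whenever a Hölder gain can be arranged, and a counterexample requires a plant on which every smooth stabilizer lacks one. We carry out both steps.

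**Contributions.** We first show that a smooth stabilizer with a Hölder gain can be replaced by a polynomial or a shallow network, with exact convergence on any compact part of its basin. We then remove the gain hypothesis when there is one critical eigenvalue, with no nondegeneracy assumption. Our main result is a polynomial plant with two critical eigenvalues that can be stabilized only through an exponentially small tunnelling effect. A smooth feedback exploits this effect, and no subanalytic feedback can. Together these results answer the question for every number of inputs and of critical eigenvalues (Theorem 4.2).

### 1.1 Related work

**Regularity of stabilizing feedback.** Controllable plants may have no differentiable stabilizer [Brockett 1983]. Continuous stabilizers can exist when differentiable ones do not [Kawski 1989; Dayawansa et al. 1990; Coron and Praly 1991]. Sussmann [1979] builds piecewise analytic feedback for controllable analytic plants, with pieces that may accumulate at the target. The formula of Sontag [1989] is analytic away from the origin when its data are analytic. Clarke et al. [1997] stabilize by sampling, with a step that shrinks with the required accuracy. Our example shows that such concessions at the origin can be unavoidable even when a smooth stabilizer exists.

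**Polynomial and neural synthesis.** Polynomial stabilizers are known under finite-order nondegeneracy conditions on a center manifold [Aeyels 1985; Abed and Fu 1987]. Exact stabilization by networks is known given local linear stabilizability [Sontag 1992; Nakamura-Zimmerer et al. 2022]. Peet [2009] obtains polynomial Lyapunov functions under exponential stability. Without it, polynomial or analytic Lyapunov functions may fail to exist [Bacciotti and Rosier 2005; Ahmadi and El Khadir 2018]. Those obstructions concern the certificate. Ours concerns the controller, and covers the much larger subanalytic class.

**Finite jets and tools.** The absorption argument is a local form of the small-gain theorem [Jiang et al. 1994]. Rosier [1992] proves that homogeneous stability survives higher-order terms. Jafarpour [2016] proves an analogous statement for controllability under polynomial growth of reachable sets. Our treatment of one critical eigenvalue starts from the sign criterion of de Oliveira and Hale [1980]. Plants in which integrators drive an integral functional are standard in controllability theory [Beauchard and Marbach 2022]. We also borrow an explicit solution of the Whittaker–Hill equation [Magnus and Winkler 1966], the Wronskian formula for level splitting [Landau and Lifshitz 1977, §50], and the use of ideals of Lie derivatives [Novikov and Yakovenko 1999].

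## 2 Problem formulation

A *plant* is a system
$$\dot z=f(z,u),\qquad z\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with $f$ real analytic near $(0,0)$ and $f(0,0)=0$. A feedback $\pi$ with $\pi(0)=0$ *stabilizes* (1) if the origin is locally asymptotically stable for $\dot z=f(z,\pi(z))$. An *expert* is a $C^\infty$ stabilizing feedback $\pi_\star$. Its *critical dimension* $c$ is the number of eigenvalues of the closed-loop Jacobian on the imaginary axis, counted with algebraic multiplicity. The remaining eigenvalues necessarily have negative real part.

We make "piecewise analytic" precise through globally subanalytic sets, which we call *tame*. A function is tame if its graph is. We use three standard facts [van den Dries 1986; Bierstone and Milman 1988].

- **(T1)** Semialgebraic sets are tame, and so are restrictions of analytic functions to compact boxes. A set defined from tame sets by a first-order formula is tame.
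- **(T2)** A tame function $h:(0,a)\to\mathbb R$ either vanishes near $0$ or satisfies $h(s)=bs^q(1+o(1))$ as $s\to0$, with $b\ne0$ and $q\in\mathbb Q$.
- **(T3)** If a point lies in the closure of a tame set $S$, there is an analytic arc $\gamma:(-1,1)\to\mathbb R^d$ with $\gamma(0)$ equal to that point and $\gamma((0,1))\subset S$.

**Definition 2.1 (Tame feedback).** A *tame feedback* is a map $K$ from a closed ball around the origin to nonempty convex subsets of $\mathbb R^m$, whose graph is compact and tame. It *stabilizes* (1) if the inclusion $\dot z\in f(z,K(z))$ has solutions from all states near $0$, and the origin is locally asymptotically stable with respect to all solutions.

Continuous tame functions are tame feedbacks. So are the Filippov and Krasovskii regularizations of bounded, discontinuous tame functions. By (T1), the class contains all analytic feedbacks and all bounded semialgebraic ones, regularized where necessary. It also contains every feedforward network, of any size and with any real weights, built from ReLU, GELU, tanh, sigmoid, softmax, products and maxima.

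Section 3 proves the positive results. Section 4 constructs the counterexample and gives the resulting classification. All proofs are in the appendices.

## 3 Distilling an expert through its gain

**Definition 3.1 (Hölder gain).** A locally Lipschitz feedback $\pi_0$ has a *Hölder gain of order* $r\ge1$ if there are $\eta,C>0$ and a class $\mathcal{KL}$ function $\beta$ with the following property. Every solution of $\dot z=f(z,\pi_0(z)+\Delta(t))$ with $|z(0)|\le\eta$ and $\|\Delta\|_\infty\le\eta$ exists for all $t\ge0$ and satisfies
$$|z(t)|\le\beta(|z(0)|,t)+C\|\Delta\|_\infty^{1/r}.\tag{2}$$

Suppose another feedback differs from $\pi_0$ by $O(|z|^{p+1})$. Then (2) bounds the size $\Gamma$ of its trajectory by a transient plus $O(\Gamma^{(p+1)/r})$. This is the implicit inequality of TaSIL, and it closes under the same condition.

**Proposition 3.1.** *Let $\pi_0$ have a Hölder gain of order $r$, and let $p+1>r$. Let $\pi$ be locally Lipschitz with $|\pi(z)-\pi_0(z)|\le L|z|^{p+1}$ for $|z|\le\rho$. Then $\pi$ stabilizes (1). Its basin contains a ball whose radius depends only on $L,\rho,p$ and the data in (2).*

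Because the ball is uniform, matching a jet at the origin can be combined with ordinary approximation elsewhere.

**Corollary 3.1.** *Let the plant and an expert be defined globally, and let the expert have a Hölder gain. For every compact subset $\mathcal X$ of its basin, there is a polynomial stabilizer whose basin contains $\mathcal X$. The same holds for one-hidden-layer networks with any fixed $C^\infty$ nonpolynomial activation.*

### One critical eigenvalue

An expert need not have a Hölder gain. The feedback $u=-ze^{-1/z^2}$ for $\dot z=u$ has none. When $c\le1$, however, the expert can always be exchanged for a tame feedback that has one.

**Theorem 3.1.** *Suppose that (1) has an expert with $c\le1$. Then, for every $N\ge1$, it has a semialgebraic stabilizer of class $C^N$. If $c=0$ or $m=1$, it has a polynomial stabilizer.*

The restriction on $m$ is necessary.

**Example 3.1.** Consider the scalar plant
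$$\dot z=z\,(u_2^3-zu_1^3)(u_2^3-8zu_1^3).$$
The smooth feedback $u_1=e^{-1/z^2}$, $u_2=(2z)^{1/3}e^{-1/z^2}$ gives $\dot z=-6z^3e^{-6/z^2}$, so it is an expert with $c=1$. Every continuous stabilizer must satisfy $u_1\neq0$ and $1<u_2^3/(zu_1^3)<8$ for small $z\ne0$. If $u_1,u_2$ are analytic, of orders $a_1,a_2$, this ratio has order $3a_2-3a_1-1\ne0$. Hence no analytic feedback stabilizes.

## 4 A plant whose experts cannot be distilled

Example 3.1 is repaired by allowing fractional powers. We now give a plant that no such enlargement repairs. Its state is $z=(x_1,x_2,w,v)$, and we write $\varepsilon=x_1^2+x_2^2$:
$$\dot x_1=-x_2+Px_1,\qquad \dot x_2=x_1+Px_2,\qquad \dot w=v,\qquad \dot v=u,\tag{3}$$
$$P=\varepsilon^4v^2+\big(x_1^2x_2^2+\varepsilon^2(3x_2^2-x_1^2)-\varepsilon^4\big)w^2+\varepsilon^2(w^2+v^2)^2 .$$
If $x(0)\ne0$, then $x(t)$ never vanishes. Put $x=\sqrt\varepsilon(\cos\theta,\sin\theta)$ and $E=w^2+v^2$. Then
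$$\dot\theta=1,\qquad \dot\varepsilon=2\varepsilon^3\ell,\qquad \frac{d}{dt}\varepsilon^{-2}=-4\ell,\tag{4}$$
where
$$\ell=\varepsilon^2v^2+V_\varepsilon(\theta)w^2+E^2,\qquad V_\varepsilon(\theta)=\sin^2\theta\cos^2\theta+\varepsilon(4\sin^2\theta-1)-\varepsilon^2 .$$
Thus $x$ rotates at unit angular speed, and it shrinks only if the controller makes the integral of $\ell$ negative. The potential $V_\varepsilon$ is $\pi$-periodic. Over half a turn, with $\varepsilon$ frozen, the quadratic part of that integral is
$$q_\varepsilon[w]=\int_0^\pi\big(\varepsilon^2w'(\theta)^2+V_\varepsilon(\theta)w(\theta)^2\big)\,d\theta .$$
The potential is chosen so that the second Neumann eigenvalue of this form is exactly zero. Tunnelling between the wells at $0$ and $\pi$ pushes the first eigenvalue slightly below zero.

**Lemma 4.1 (Tunnelling).**

1. *For $0<\varepsilon\le1/5$ and $w\in C^1[0,\pi]$, we have $q_\varepsilon[w]\ge-e^{-1/(8\varepsilon)}\int_0^\pi w^2$.*
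2. *There are $\kappa>0$ and an even $\mu\in C^\infty(\mathbb R)$, with $\mu(s)=|s|$ for $|s|\ge1$, such that*
$$\Phi_\varepsilon(\theta)=\mu\big(\cos\theta/\sqrt\varepsilon\big)\,e^{-\sin^2\theta/(2\varepsilon)}$$
*satisfies $q_\varepsilon[\Phi_\varepsilon]\le-\kappa\varepsilon^{3/2}e^{-1/\varepsilon}$ for all small $\varepsilon>0$.*

The error made by freezing $\varepsilon$ is absorbed by the quartic term.

**Proposition 4.1.** *Consider a trajectory of (3) on $[0,\pi]$ with $\theta(0)\in\pi\mathbb Z$, along which $0<\varepsilon\le1/5$ and $E\le1$. Put $\varepsilon_0=\varepsilon(0)$ and $\varepsilon_1=\varepsilon(\pi)$. Then*
$$q_{\varepsilon_0}[w]+\frac12\int_0^\pi E^2\ \le\ \frac{\varepsilon_0^{-2}-\varepsilon_1^{-2}}4\ \le\ q_{\varepsilon_0}[w]+\frac32\int_0^\pi E^2 .\tag{5}$$

Progress therefore requires $w$ to be nonzero but exponentially small. It also requires $w$ to concentrate in ever narrower wells. The next statement shows that this is impossible when a finite Taylor jet of $w$ controls its evolution.

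**Proposition 4.2.** *Consider a trajectory of (3) on $[0,\infty)$ with $x(0)\ne0$. Suppose there are $p\ge1$, $C\ge0$ and $\tau>0$ such that some half-line $[t_0,\infty)$ splits into intervals with lengths in $[\tau,2\tau]$, on each of which $w$ is $C^p$ and*
$$|w^{(p)}|\le C\sum_{j<p}|w^{(j)}|.\tag{6}$$
*Then $x(t)$ does not tend to $0$.*

These estimates give our main result.

**Theorem 4.1.** *The plant (3) has an expert with $c=2$. However:*

1. *No tame feedback stabilizes it.*
2. *Let $\dot\xi=g(z,\xi)$, $u=k(z,\xi)$ be an analytic controller, with $\xi$ in a finite-dimensional analytic manifold. If $x(0)\ne0$ and $(z,\xi)$ stays in a compact subset of the controller's domain, then $z(t)\not\to0$.*
3. *If $x(0)\ne0$ and $u$ is piecewise constant, with jumps separated by at least some $\tau>0$, then $z(t)\not\to0$.*

Part 2 includes time-periodic controllers, since $\xi$ may contain a clock on the circle. Part 3 places no restriction on how the held values are computed.

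The expert makes $w$ track $e^{-1/\varepsilon}\Phi_\varepsilon(\theta)$. Its entire Taylor series is $-w-2v$, a feedback that leaves the plane $w=v=0$ filled with periodic orbits. By Proposition 3.1, no expert for (3) has a Hölder gain. The obstruction also extends to certificates.

**Corollary 4.1.** *There are no $M>0$ and tame, positive definite $C^1$ function $U$ near the origin such that $\min_{|u|\le M}\nabla U(z)\cdot f(z,u)<0$ for all small $z\ne0$, where $f$ is the plant (3).*

Combining the two sections answers the question of the introduction.

**Theorem 4.2 (Classification).** *Fix $c\ge0$ and $m\ge1$. The table records whether every analytic plant with $m$ inputs and an expert of critical dimension $c$ has a stabilizer in the given class. Every negative entry is witnessed by a polynomial plant.*

| Class | $c=0$ | $c=1,\ m=1$ | $c=1,\ m\ge2$ | $c\ge2$ |
|---|---|---|---|---|
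| Polynomial | yes | yes | no | no |
| Analytic | yes | yes | no | no |
| Tame | yes | yes | yes | no |

## 5 Conclusion

The comparison between Taylor order and gain exponent that underlies TaSIL also tells when a stabilizer can be truncated. With at most one critical eigenvalue, a Hölder gain is always available. With two, a polynomial plant can be smoothly stabilizable and yet admit no piecewise analytic static stabilizer.

Two questions remain open. We do not know the least state dimension of a control-affine counterexample. Theorem 4.1 also does not cover continuous-time controllers that are both dynamic and only piecewise analytic.

## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

Since $p+1>r$, we can choose $0<\alpha\le\min\{\eta,\rho\}$ such that
$$L\alpha^{p+1}\le\eta,\qquad C(La^{p+1})^{1/r}\le a/2\quad\text{for }0\le a\le\alpha .$$
Let $z$ be a trajectory of $\pi$ with $|z(0)|<\alpha$ and $\beta(|z(0)|,0)<\alpha/2$. Suppose that $\Gamma:=\max_{[0,T]}|z|\le\alpha$. Apply (2) with $\Delta(t)=\pi(z(t))-\pi_0(z(t))$ on $[0,T]$ and $\Delta=0$ afterwards. This gives $\Gamma\le\beta(|z(0)|,0)+\Gamma/2$, so
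$$\Gamma\le2\beta(|z(0)|,0)<\alpha .$$
Hence $|z|$ never reaches $\alpha$, this bound holds for every $T$, and the origin is stable.

Restarting (2) at time $T$ gives $\limsup_{t\to\infty}|z(t)|\le\frac12\sup_{t\ge T}|z(t)|$. Letting $T\to\infty$ shows that the limit superior is zero. ∎

### A.2 Proof of Corollary 3.1

Fix $p$ with $p+1>r$. Let $D$ be the open ball given by Proposition 3.1 for $\pi_0=\pi_\star$ and $L=\rho=1$. Compact subsets of the basin are attracted uniformly. So at some time $T$, all expert trajectories from $\mathcal X$ lie in $\frac12D$.

Let $\Omega$ be a closed ball containing the unit ball and the unit neighborhood of these trajectories on $[0,T]$. By Gronwall's inequality, there is $\delta>0$ such that any locally Lipschitz $\pi$ with $\sup_\Omega|\pi-\pi_\star|\le\delta$ brings $\mathcal X$ into $D$ at time $T$.

Let $\mathcal P$ be the linear space of polynomial maps, or of one-hidden-layer networks of arbitrary width. Every smooth map is a $C^{p+1}(\Omega)$ limit of elements of $\mathcal P$. For networks, this is [Pinkus 1999, Theorem 4.1].

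Let $J$ send a map to its $p$-jet at $0$. The image $J(\mathcal P)$ is a dense subspace of a finite-dimensional space, so $J$ has a linear right inverse $S$ with values in $\mathcal P$. If $\pi_i\in\mathcal P$ tends to $\pi_\star$ in $C^{p+1}(\Omega)$, then so does $\tilde\pi_i=\pi_i+SJ(\pi_\star-\pi_i)$. Moreover, $\tilde\pi_i$ has the same $p$-jet as $\pi_\star$.

For large $i$, Taylor's theorem gives $|\tilde\pi_i-\pi_\star|\le|z|^{p+1}$ on the unit ball, and also $\sup_\Omega|\tilde\pi_i-\pi_\star|\le\delta$. The basin of $\tilde\pi_i$ therefore contains $D$, and hence $\mathcal X$. ∎

### A.3 Proof of Theorem 3.1

Let $F=D\pi_\star(0)$. If $c=0$, the feedback $Fz$ stabilizes. Assume $c=1$. Choose linear coordinates $z=(s,y)\in\mathbb R\times\mathbb R^{n-1}$ in which
$$f(z,Fz+\nu)=(g_0,g_1)(s,y,\nu),\qquad \partial_{(s,y)}g(0)=\operatorname{diag}(0,H),$$
with $H$ Hurwitz. Near the origin, $g_1=0$ is equivalent to $y=Y(s,\nu)$, where $Y$ is analytic and $\partial_sY(0)=0$. Define the analytic function
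$$R(s,\nu)=g_0(s,Y(s,\nu),\nu).$$
Call a $C^1$ curve $\nu(s)$ *good* if $\nu(0)=\nu'(0)=0$ and $sR(s,\nu(s))<0$ for small $s\ne0$.

**Step 1: the expert supplies a smooth good curve.** Let $G=(G_0,G_1)$ be the expert's closed-loop field. The equation $G_1=0$ defines a smooth curve $y=y_\star(s)$. Let $\nu_\star(s)$ be the value of $\pi_\star(z)-Fz$ at $z=(s,y_\star(s))$. Then $\nu_\star=O(s^2)$ and
$$R_\star(s):=R(s,\nu_\star(s))=G_0(s,y_\star(s)).$$
The equilibrium is isolated, so $R_\star(s)\ne0$ for small $s\ne0$.

Consider the linear homotopy from $G$ to $(R_\star(s),H(y-y_\star(s)))$. Its second component is $(H+o(1))(y-y_\star(s))$, which vanishes only when $y=y_\star(s)$. There its first component equals $R_\star(s)$. So the homotopy has no zero near the origin other than the origin itself, and
$$\operatorname{ind}G=(-1)^{n-1}\operatorname{ind}R_\star .$$
An asymptotically stable equilibrium has index $(-1)^n$ [Krasnosel'skiĭ and Zabreĭko 1984, §52]. Hence $\operatorname{ind}R_\star=-1$, which means that $\nu_\star$ is good.

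**Step 2: a tame good curve gives a Hölder gain.** Let $\nu$ be tame and good, and set $\pi_0(z)=Fz+\nu(s)$. Write
$$\bar R(s)=R(s,\nu(s)),\qquad \bar Y(s)=Y(s,\nu(s)),\qquad \omega=y-\bar Y(s).$$
By (T2), $|\bar R(s)|\ge|s|^r$ near $0$ for some $r\ge1$. We have $\partial_yg_0(0)=0$ and $\bar Y'(0)=0$. The disturbed closed loop is therefore
$$\dot s=\bar R(s)+o(1)|\omega|+O(|\Delta|),\qquad \dot\omega=H\omega+o(1)\big(|\omega|+|\bar R(s)|\big)+O(|\Delta|),$$
where $o(1)\to0$ as $z\to0$.

Choose an inner product with $\langle\omega,H\omega\rangle_H\le-h|\omega|_H^2$ for some $h>0$. The function $U=|s|+|\omega|_H$ is comparable to $|z|$. Since $s\bar R(s)\le0$, for small $U$ and $\Delta$ we have, almost everywhere,
$$\dot U\le-\tfrac12|\bar R(s)|-\tfrac h2|\omega|_H+C|\Delta|\le-2aU^r+C|\Delta|$$
with constants $a,C>0$. Thus $\dot U\le-aU^r$ whenever $U\ge(C\|\Delta\|_\infty/a)^{1/r}$. Let $b(t)$ solve $\dot b=-ab^r$ with $b(0)=U(0)$. For small data we obtain
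$$U(t)\le\max\big\{b(t),\ (C\|\Delta\|_\infty/a)^{1/r}\big\},$$
which proves (2).

**Step 3: any number of inputs.** Let $T_N$ be the Taylor polynomial of $\nu_\star$ of degree $N$. For small $s_0>0$, consider the tame set
$$\{(s,\zeta):0<s<s_0,\ |\zeta|<1,\ R(s,T_N(s)+s^N\zeta)<0\}.$$
The origin lies in its closure, because $(\nu_\star(s)-T_N(s))/s^N\to0$. Take an arc given by (T3), and reparametrize it so that $s$ is a positive integer power $q$ of the parameter. We obtain an analytic $\zeta_+$ with $\zeta_+(0)=0$ such that
$$\nu(s)=T_N(s)+s^N\zeta_+(s^{1/q})$$
satisfies $R(s,\nu(s))<0$ for small $s>0$. The same construction for $s<0$, with the inequality reversed, gives $\zeta_-$.

The two halves form a tame good curve of class $C^N$. By Step 2, the corresponding feedback has a Hölder gain of some order $r$. Truncating $\zeta_\pm$ at a sufficiently high degree changes the feedback by $O(|z|^{p+1})$ with $p+1>r$. The truncated feedback is semialgebraic and $C^N$, and it stabilizes by Proposition 3.1.

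**Step 4: one input.** It suffices to find an analytic good curve. Step 2 and Proposition 3.1 then show that a Taylor polynomial of $Fz+\nu(s)$ stabilizes.

If $R_\star$ has finite order $a$ at $0$, then $R(s,T_a(s))=R_\star(s)+O(s^{a+1})$, so $T_a$ is good.

Otherwise the Taylor series $\hat\nu$ of $\nu_\star$ is a formal root of $R(s,\cdot)$, while $R\not\equiv0$. Divide $R$ by the largest possible power of $s$ and apply Weierstrass preparation. Then $\hat\nu$ is a root of a monic polynomial with convergent coefficients, so it converges by the Newton–Puiseux theorem. Factor
$$R(s,\nu)=(\nu-\hat\nu(s))^jR_1(s,\nu),\qquad R_1(s,\hat\nu(s))=bs^a(1+O(s)),\quad b\ne0 .$$
For any $d(s)=O(s^{a+1})$ and small $s\ne0$, the sign of $R(s,\hat\nu(s)+d(s))$ is that of $bs^ad(s)^j$.

The function $d_\star=\nu_\star-\hat\nu$ vanishes to infinite order at $0$. It is nonzero for small $s\ne0$, because $R_\star$ is. So it has a constant sign on each side of $0$. Choose $M\ge a+2$ and a sign so that $d(s)=\pm s^M$ has the same two signs. Then $\hat\nu+d$ is analytic and good. ∎

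## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Put $\varphi=-\sin^2\theta/(2\varepsilon)$ and $\psi=e^\varphi\cos\theta$. We have $\varphi'=-\sin\theta\cos\theta/\varepsilon$ and $\varphi''=(2\sin^2\theta-1)/\varepsilon$. Direct differentiation gives
$$\varepsilon^2\psi''=V_\varepsilon\psi,\qquad \psi'(0)=\psi'(\pi)=0,\qquad V_\varepsilon-\varepsilon^2(\varphi''+\varphi'^2)=2\varepsilon\sin^2\theta-\varepsilon^2 .\tag{7}$$
In particular, $q_\varepsilon[\psi]=0$.

**Part 1.** Let $\lambda$ be the lowest Neumann eigenvalue of $-\varepsilon^2\partial_\theta^2+V_\varepsilon$ on $[0,\pi]$, so that $q_\varepsilon[w]\ge\lambda\int w^2$. This eigenvalue is simple and has a positive eigenfunction $\Psi$. The potential is symmetric about $\pi/2$, so $\Psi$ is too, and $\Psi'(\pi/2)=0$. Green's identity on $[0,\pi/2]$ gives
$$\lambda\int_0^{\pi/2}\Psi\psi=\varepsilon^2\big[\psi'\Psi-\Psi'\psi\big]_0^{\pi/2}=-\varepsilon^2e^{-1/(2\varepsilon)}\Psi(\pi/2).$$
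Hence $\lambda<0$.

On $[\pi/4,\pi/2]$ we have $V_\varepsilon\ge\varepsilon-\varepsilon^2>0$, so $\Psi$ is convex there. Since $\Psi'(\pi/2)=0$, it follows that $\Psi\ge\Psi(\pi/2)$ on this interval. Restricting the integral to $[\pi/4,\pi/3]$ gives
$$\int_0^{\pi/2}\Psi\psi\ \ge\ \Psi(\pi/2)\,e^{-3/(8\varepsilon)}\,\frac{\sqrt3-\sqrt2}{2}\ \ge\ \tfrac17\Psi(\pi/2)\,e^{-3/(8\varepsilon)} .$$
Therefore $|\lambda|\le7\varepsilon^2e^{-1/(8\varepsilon)}\le e^{-1/(8\varepsilon)}$.

**Part 2.** Since $\varphi'$ vanishes at $0$ and $\pi$, integration by parts and (7) give
$$q_\varepsilon[he^\varphi]=\int_0^\pi\big(\varepsilon^2h'^2+(2\varepsilon\sin^2\theta-\varepsilon^2)h^2\big)e^{2\varphi}\,d\theta$$
for every $h\in C^1$. Take $h=\mu(s)$ with $s=\cos\theta/\sqrt\varepsilon$. Then
$$q_\varepsilon[\Phi_\varepsilon]=\varepsilon^{3/2}e^{-1/\varepsilon}\int_{-1/\sqrt\varepsilon}^{1/\sqrt\varepsilon}\frac{(1-\varepsilon s^2)(\mu'^2+2\mu^2)-\varepsilon\mu^2}{\sqrt{1-\varepsilon s^2}}\;e^{s^2}ds .$$
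The same integral with $\mu(s)$ replaced by $s$ vanishes, because $q_\varepsilon[\psi]=0$. The two integrands agree for $|s|\ge1$. Subtracting, we obtain
$$q_\varepsilon[\Phi_\varepsilon]=\varepsilon^{3/2}e^{-1/\varepsilon}\big(I_\mu+O(\varepsilon)\big),\qquad I_\mu=\int_{-1}^1(\mu'^2+2\mu^2-1-2s^2)e^{s^2}ds .$$

For $\mu_0=\max\{|s|,1/2\}$, the last integrand is negative on $|s|<1/2$ and zero on $|s|>1/2$. So $I_{\mu_0}<0$. Convolve $\mu_0$ with an even mollifier of small support. The result is even, smooth, equal to $|s|$ for $|s|\ge1$, and close to $\mu_0$ in $H^1(-1,1)$. It therefore has $I_\mu<0$. ∎

### B.2 Proof of Proposition 4.1

For $\varepsilon\le1/5$ we have $|V_\varepsilon|\le1$, so $|\ell|\le2E$. By (4),
$$|\dot\varepsilon|\le\tfrac4{125}E,\qquad |\varepsilon(t)-\varepsilon_0|\le\tfrac4{125}\int_0^\pi E .\tag{8}$$
The $\varepsilon$-derivative of $\varepsilon^2v^2+V_\varepsilon w^2$ is $2\varepsilon v^2+(4\sin^2\theta-1-2\varepsilon)w^2$, whose modulus is at most $3E$. Using $v=\dot w$ and the Cauchy–Schwarz inequality, we get
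$$\Big|\int_0^\pi\ell-q_{\varepsilon_0}[w]-\int_0^\pi E^2\Big|\le\tfrac{12}{125}\Big(\int_0^\pi E\Big)^2\le\tfrac{12\pi}{125}\int_0^\pi E^2\le\tfrac12\int_0^\pi E^2 .$$
Finally, (4) gives $\int_0^\pi\ell=(\varepsilon_0^{-2}-\varepsilon_1^{-2})/4$. ∎

### B.3 Proof of Proposition 4.2

Let $I=[a,b]$ be one of the intervals, and let $\mathbf w=(w,\dots,w^{(p-1)})$ be the jet of $w$ on it. By (6), $|\dot{\mathbf w}|\le C'|\mathbf w|$, where $C'$ depends only on $p$ and $C$. Hence $\sup_I|\mathbf w|\le e^{2C'\tau}|\mathbf w(a)|$.

We claim that
$$\int_a^{a+\tau}w^2\sin^2\theta\cos^2\theta\,dt\ \ge\ \kappa_1|\mathbf w(a)|^2$$
for some $\kappa_1>0$ independent of the interval. Suppose not. After translating and normalizing, there are functions on $[0,\tau]$ satisfying (6), with $|\mathbf w(0)|=1$, whose weighted integrals tend to zero. By the Arzelà–Ascoli theorem, a subsequence converges in $C^{p-1}$. We may also assume that the initial phases converge modulo $2\pi$. The limiting weight is positive almost everywhere, so the limit function is identically zero. This contradicts $|\mathbf w(0)|=1$.

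Consequently $\int_Iw^2\sin^2\theta\cos^2\theta\ge\kappa_2\int_Iw^2$ for a uniform $\kappa_2>0$. We also have the pointwise bound
$$\ell\ge(\sin^2\theta\cos^2\theta-\varepsilon-\varepsilon^2)w^2 .$$
If $\varepsilon(t)\to0$, then $\int_I\ell\ge0$ on all late intervals. By (4), $\varepsilon^{-2}$ is then nonincreasing along their endpoints, which is a contradiction. ∎

### B.4 Proof of Theorem 4.1

**Construction of the expert.** Define
$$W(x)=e^{-1/\varepsilon}\Phi_\varepsilon(\theta)=\mu(x_1/\varepsilon)\exp\Big(-\frac1\varepsilon-\frac{x_2^2}{2\varepsilon^2}\Big),\qquad W(0)=0 .$$
Write $\tilde O(g)$ for a quantity bounded by $C\varepsilon^{-k}g$ for some constants $C,k$. Each derivative of $W$, in $x$ or in $(\varepsilon,\theta)$, is $\tilde O(e^{-1/\varepsilon})$. So $W$ is $C^\infty$ and vanishes to infinite order at $0$. It is $\pi$-periodic in $\theta$, since $\mu$ is even.

Put $y_1=w-W(x)$ and $y_2=\dot y_1=v-\nabla W(x)\cdot\dot x$, with $\dot x$ given by (3). Both are smooth functions of $z$. The map $z\mapsto(x,y_1,y_2)$ agrees with the identity to infinite order at $0$, so it is a local diffeomorphism. Moreover, $\dot y_2=A(z)+B(z)u$, where $A$ and $B-1$ are smooth and vanish to infinite order at $0$. Set
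$$\pi_\star=-(A+y_1+2y_2)/B .$$
Then $\dot y_1=y_2$ and $\dot y_2=-y_1-2y_2$. The closed-loop eigenvalues are $\pm i,-1,-1$.

A smooth cascade $\dot x=G(x,y)$, $\dot y=Hy$ with $H$ Hurwitz is locally asymptotically stable whenever $\dot x=G(x,0)$ is [Vidyasagar 1980]. It remains to study the surface $y=0$, on which
$$w=W,\qquad v=\partial_\theta W+\dot\varepsilon\,\partial_\varepsilon W .$$
Near the origin we have $|\dot\varepsilon|\le E\le|w|+|v|$ by (8), and $|\partial_\varepsilon W|\le1/2$. Hence $|v|\le2|\partial_\theta W|+|W|$. It follows that both $E$ and $\dot\varepsilon$ are $\tilde O(e^{-2/\varepsilon})$. In particular, $|\frac d{dt}\varepsilon^{-1}|\le1$ near the origin, so $e^{-1/\varepsilon}$ changes by a bounded factor during half a turn.

Consider a half-turn starting at $\theta\in\pi\mathbb Z$ with $\varepsilon=\varepsilon_0$ small. During it, $\varepsilon-\varepsilon_0=\tilde O(e^{-2/\varepsilon_0})$. Therefore
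$$w=e^{-1/\varepsilon_0}\Phi_{\varepsilon_0}+\tilde O(e^{-3/\varepsilon_0}),\qquad v=e^{-1/\varepsilon_0}\Phi'_{\varepsilon_0}+\tilde O(e^{-3/\varepsilon_0}).$$
The upper bound in (5) and Lemma 4.1(2) now give
$$\frac{\varepsilon_0^{-2}-\varepsilon_1^{-2}}4\ \le\ e^{-2/\varepsilon_0}q_{\varepsilon_0}[\Phi_{\varepsilon_0}]+\tilde O(e^{-4/\varepsilon_0})\ \le\ -\frac\kappa2\,\varepsilon_0^{3/2}e^{-3/\varepsilon_0}.$$
So the values of $\varepsilon$ at successive crossings of the $x_1$-axis decrease, and they cannot have a positive limit. Before the first crossing, and between crossings, $\varepsilon^{-1}$ changes by at most $\pi$. The origin is therefore asymptotically stable on $y=0$, and $\pi_\star$ is an expert with $c=2$.

**Part 1.** Suppose that a tame feedback $K$ stabilizes (3), and let $\mathcal G\subset\mathbb R^4\times\mathbb R$ be its graph. Define
$$D(\varepsilon)=\max_{|x|^2=\varepsilon}\operatorname{dist}\big(((x,0,0),0),\ \mathcal G\big).$$
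By (T1), $D$ is tame. We will show that it is exponentially small along a sequence tending to $0$.

*A turn that makes progress stays close to a circle.* Take a solution with $x(0)\ne0$ that tends to $0$. Let $t_j$ be the successive times at which $\theta\in2\pi\mathbb Z$. For infinitely many $j$ we have $\varepsilon(t_{j+1})<\varepsilon(t_j)$. Fix a large such $j$, and put $\varepsilon_0=\varepsilon(t_j)$ and $I=[t_j,t_{j+1}]$.

The state tends to zero and $u=\dot v$ is bounded. So on $I$ we have $\varepsilon\le2\varepsilon_0\le1/5$, $E\le1$ and $|\dot E|\le1$. Add the lower bounds in (5) for the two half-turns, and apply Lemma 4.1(1):
$$\frac1{4\pi}\Big(\int_IE\Big)^2\le\frac12\int_IE^2\le e^{-1/(16\varepsilon_0)}\int_IE .$$
Thus $\int_IE\le4\pi e^{-1/(16\varepsilon_0)}$.

Since $|\dot E|\le1$, we have $(\max_IE)^2\le4\int_IE$. By (8), we also have $|\sqrt\varepsilon-\sqrt{\varepsilon_0}|\le(\int_IE)^{1/2}$ on $I$. Let $z^\circ(t)=(\sqrt{\varepsilon_0}\cos\theta(t),\sqrt{\varepsilon_0}\sin\theta(t),0,0)$. For an absolute constant $C_0$, these bounds give
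$$|z(t)-z^\circ(t)|\le\delta:=C_0e^{-1/(64\varepsilon_0)}\qquad(t\in I).\tag{9}$$

*The feedback nearly vanishes on that circle.* We claim that $d:=D(\varepsilon_0)\le4\sqrt\delta$. Since $\delta\le1$, we may assume $d\ge4\delta$. Choose $t_*\in I$ such that the maximum defining $D(\varepsilon_0)$ is attained at $z^\circ(t_*)$. Let $\mathcal B$ be the closed ball of radius $d/2$ around $z^\circ(t_*)$, intersected with the domain of $K$.

By the definition of $d$, we have $|u|\ge d/2$ for all $z\in\mathcal B$ and $u\in K(z)$. Each $K(z)$ is an interval, so it is either entirely positive or entirely negative. The corresponding two subsets of $\mathcal B$ are closed, because $\mathcal G$ is compact. Since $\mathcal B$ is connected, only one sign occurs.

The point $z^\circ$ moves at speed at most one. By (9), $z(t)\in\mathcal B$ for all $t\in I$ with $|t-t_*|\le d/4$. These times form an interval of length at least $\min\{d/4,\pi\}$. On it, $\dot v$ has constant sign and modulus at least $d/2$, while $|v|\le\delta$. Hence
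$$\tfrac d2\min\{d/4,\pi\}\le2\delta .$$
For small $\delta$ this gives $d\le4\sqrt\delta$, as claimed.

*Conclusion.* Along a sequence $\varepsilon_0\to0$, the value $D(\varepsilon_0)$ decays faster than every power of $\varepsilon_0$. By (T2), $D$ vanishes near $0$. As $\mathcal G$ is closed, $0\in K(x,0,0)$ for all small $x\neq0$. But $P=0$ when $w=v=0$. So every small circle centered at the origin in that plane is a periodic solution of the closed loop. This contradicts attractivity.

**Part 2.** Let $X$ be the analytic closed-loop vector field, acting on functions as a derivation. Let $\Omega$ be a compact subset of its domain containing the trajectory.

The ring of analytic germs at any point is Noetherian. So, in a neighborhood of each point of $\Omega$, there is a relation
$$X^pw=\sum_{j<p}a_jX^jw$$
with $p\ge1$ and analytic coefficients $a_j$. Applying $X$ repeatedly gives such a relation for every larger $p$ on the same neighborhood. Cover $\Omega$ by finitely many open sets, each relatively compact in one of these neighborhoods. This gives a common $p$ and $C$ such that $|X^pw|\le C\sum_{j<p}|X^jw|$ on $\Omega$. Along the trajectory this is (6), so Proposition 4.2 applies with $\tau=1$.

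**Part 3.** Discard the first interval of constancy if it is shorter than $\tau$. Split each remaining one into pieces with lengths in $[\tau,2\tau]$. On each piece $w^{(3)}=0$, so Proposition 4.2 applies with $p=3$. ∎

### B.5 Proofs of Corollary 4.1 and Theorem 4.2

**Corollary 4.1.** Suppose that $U$ and $M$ exist. On a small closed ball, let $K(z)$ be the set of minimizers of $\nabla U(z)\cdot f(z,u)$ over $|u|\le M$. The values of $K$ are intervals, because $f$ is affine in $u$. Its graph is compact, and it is tame by (T1).

The closed-loop inclusion is upper semicontinuous with compact convex values, so it has solutions [Filippov 1988, §7]. Along every solution, $\dot U$ equals a continuous negative definite function of $z$. Thus $K$ stabilizes (3), contradicting Theorem 4.1(1). ∎

**Theorem 4.2.** Theorem 3.1 gives all the positive entries. Example 3.1, with unused inputs appended, gives the negative entries for $c=1$ and $m\ge2$.

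For $c\ge2$, append to (3) the states $\dot s_i=-s_i^3$ for $1\le i\le c-2$, together with $m-1$ unused inputs. The expert of Theorem 4.1 stabilizes the enlarged plant and has critical dimension $c$. Suppose that the enlarged plant had a tame stabilizer. Restrict it to the invariant subspace $s=0$ and project it onto the first input. The result would be a tame stabilizer of (3), which is impossible. Polynomial and analytic feedbacks are tame near the origin, so they are excluded as well. ∎
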